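# A Short Proof of the Query Bound for Window Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Engels, Landrum, Yu, Dhulipala and Shun (2024) showed that a tree of approximate nearest neighbor indices solves *c-approximate window search*, in which a query considers only the points whose numeric labels lie in a given interval. We prove their theorem, for the same algorithm and with the same bound, in two paragraphs. Correctness follows by examining one call of the algorithm, and the running time follows from one chain of inequalities. The proof uses no lemma, no invariant carried between levels, and no decomposition of the window. Repeated labels need no separate treatment.

## 1. Introduction

In $c$-approximate nearest neighbor ($c$-ANN) search, we index a dataset so that, for any query, we can find a point whose distance is within a factor $c$ of the smallest possible. In ***window search***, each point also has a label, such as a date or a price, and each query specifies an interval of admissible labels.

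Engels et al. (2024) reduce the second problem to the first with a data structure called the $\beta$-window search tree. Their main theorem (Theorem 5.2 of their paper) states that its query algorithm is correct and spends, on each level of the tree, the time of $O(\beta)$ index queries and distance computations. Their proof has the following steps:

- an induction showing that every admissible point is evaluated;
- an induction carrying a good answer up to the root;
- a count at the highest level having a node inside the window;
- an induction on three simultaneous claims for the levels below it.

We work directly with the two tests in the algorithm. Write $\mathrm{lo}(S)$ and $\mathrm{hi}(S)$ for the smallest and largest labels in a node $S$. For a window $(a,b)$, the algorithm

$$\text{enters } S \text{ if } a<\mathrm{hi}(S),\ \mathrm{lo}(S)<b, \qquad \text{and stops at } S \text{ if } a<\mathrm{lo}(S),\ \mathrm{hi}(S)<b.$$

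Entering any node to the left of $S$ gives the first stopping condition, and entering any node to its right gives the second. So only two calls per level can recurse.

This note makes two contributions:

1. We give a short, self-contained proof of the theorem (Theorem 5.1).
2. We read off from the same proof the versions for arbitrary dataset sizes and for randomized indices (Corollaries 5.2 and 5.3).

## 2. Related Work

**Range Restriction.** Storing a search structure at each node of a tree over sorted keys is the classical way to add range restrictions to a decomposable search problem (Bentley, 1979; Willard & Lueker, 1985). Bannister et al. (2014) use such trees for time-windowed geometric queries, including approximate nearest neighbors in fixed dimension.

The usual analysis first proves a *canonical decomposition*: the nodes selected by a query partition the admissible points. Wang et al. (2026, Theorem 4.1) prove this for a multiway tree of nearest neighbor indices by following each admissible point down the tree. We follow only the true nearest neighbor, and never need the partition. Engels et al. also track this point, after their first induction.

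**Counting Nodes in Segment Trees.** We know of three standard ways to bound the number of nodes that a query visits.

- *Search paths.* Locate the node where the searches for the two endpoints separate, then treat the left and right paths in turn (de Berg et al., 2008, Section 5.1).
- *Endpoints.* Show that a node which recurses contains one of the two endpoints, and that each endpoint lies in at most one node per level. The second step uses disjoint label ranges. When labels repeat, one must first pass to ranks or choose suitable half-open ranges.
- *Induction on levels.* Show that if at most four nodes of a binary tree are visited on one level, then the same holds on the next, because the middle ones are covered by the query (CP-Algorithms). A related argument about the middle of three nodes appears in de Berg et al. (2008, Section 10.3).

The third argument is the closest to ours, and the observation about middle nodes belongs to it. We use the fact that this observation follows from the entry test alone, with no inductive hypothesis. This removes the induction, and it requires neither the split node of the first argument nor the endpoint cases and disjointness of the second.

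We claim no new technique. The saving over the proof of Engels et al. is substantial. The saving over a proof assembled from the standard arguments is modest, and consists of the steps just named and the canonical decomposition.

## 3. Definitions

We use the setting and notation of Engels et al.

**Definition 3.1** [Labeled Dataset]. Let $D$ be a set of $N$ points in a metric space $V$ with distance $\mathrm{dist}_V$. Each $x\in D$ has a real label $\ell(x)$, and labels may repeat. For nonempty $S\subseteq D$, let $\mathrm{lo}(S)=\min_{x\in S}\ell(x)$ and $\mathrm{hi}(S)=\max_{x\in S}\ell(x)$.

**Definition 3.2** [$c$-ANN Index]. Let $c\ge1$. A ***$c$-ANN index*** on $S$ takes $q\in V$ and returns $y\in S$ such that $\mathrm{dist}_V(q,y)\le c\cdot\mathrm{dist}_V(q,x)$ for all $x\in S$.

**Definition 3.3** [Approximate Window Search]. A ***query*** consists of a point $q\in V$ and real numbers $a<b$. Let $D_{(a,b)}=\{x\in D: a<\ell(x)<b\}$. If this set is empty, the correct answer is $\emptyset$. Otherwise, fix a point $q^*\in D_{(a,b)}$ closest to $q$. A correct answer is then any $y\in D_{(a,b)}$ with $\mathrm{dist}_V(q,y)\le c\cdot\mathrm{dist}_V(q,q^*)$.

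## 4. The $\beta$-Window Search Tree

This section recalls the data structure of Engels et al. Fix an integer $\beta\ge2$. As in their analysis, we take $N$ to be a power of $\beta$. Corollary 5.2 covers other sizes.

**Index Construction.** Sort $D$ by label, breaking ties arbitrarily. The root is the whole list. A node $S$ with more than one point stores a $c$-ANN index on $S$, built by an algorithm $A$, and is cut into $\beta$ consecutive blocks of equal size, which are its children. Single points are leaves.

A node at depth $j$ therefore has $N\beta^{-j}$ points. The values $\mathrm{lo}(S)$ and $\mathrm{hi}(S)$ are read from the ends of $S$ in constant time. If $S$ is to the left of $S'$ at the same depth, then $\mathrm{hi}(S)\le\mathrm{lo}(S')$.

**Querying the Index.** Given $q$ and $(a,b)$, run Algorithm 1 on the root.

> **Algorithm 1** $\mathrm{Query}(S)$
>
> 1. If $S$ is a leaf $\{x\}$, return $x$ if $a<\ell(x)<b$, and $\emptyset$ otherwise.
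> 2. If $a<\mathrm{lo}(S)$ and $\mathrm{hi}(S)<b$, return the answer to $q$ of the index on $S$.
> 3. For each child $C$ of $S$ with $a<\mathrm{hi}(C)$ and $\mathrm{lo}(C)<b$, call $\mathrm{Query}(C)$.
> 4. Of the points returned by these calls, return the closest to $q$, or $\emptyset$ if there are none.

This is Algorithm 2 of Engels et al., with its tests written as inequalities. Line 2 tests whether $[\mathrm{lo}(S),\mathrm{hi}(S)]$ lies in $(a,b)$, and Line 3 tests whether $[\mathrm{lo}(C),\mathrm{hi}(C)]$ meets $(a,b)$. Their pseudocode prints the first interval with round brackets. We follow their text and proof, which require every label of $S$ to lie in the window.

## 5. Theoretical Analysis

All time bounds below are taken to be at least $1$. The proofs are in Appendix A.

### 5.1. The Main Theorem

**Theorem 5.1** (Engels et al., 2024, Theorem 5.2). *Suppose that the index built by $A$ on any $m$ points of $D$ answers $c$-ANN queries in time $O(A_q(D,m))$, and that evaluating $\mathrm{dist}_V$ takes time $d$. Then Algorithm 1 correctly answers every $c$-approximate window search query in time*

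$$O\left(\beta\log_\beta(N)\,d+\beta\sum_{j=0}^{\log_\beta N}A_q(D,N\beta^{-j})\right).$$

### 5.2. Other Sizes and Randomized Indices

The proof uses the sizes of the nodes only in the final sum. For general $N$, cut each node $S$ with $|S|>1$ into consecutive blocks of size $\lceil |S|/\beta\rceil$, the last one possibly smaller.

**Corollary 5.2.** *Let $N$ be arbitrary, let $h=\lceil\log_\beta N\rceil$, and let $O(A_q(D,m))$ bound the query time on subsets of at most $m$ points. On this tree, Algorithm 1 is correct and runs in time*

$$O\left(\beta h d+\beta\sum_{j=0}^{h}A_q\big(D,\lceil N\beta^{-j}\rceil\big)\right).$$

Engels et al. instead stop cutting below $\beta$ points and scan the resulting leaves. The two rules agree when $N$ is a power of $\beta$. For other $N$, our proof applies to their rule as well, with an extra cost of $O(\beta d)$ for each leaf scanned.

That cost can matter when $\beta$ is not constant. Take $N=\beta(\beta-1)$ points on a line with distinct labels, and use binary search as the index. Under their rule every child of the root is a leaf, so a window omitting only the first point causes $\Theta(\beta^2)$ points to be scanned. The bound of Corollary 5.2 is $O(\beta\log\beta)$.

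The proof also uses the approximation guarantee of at most one index, so randomized indices need no union bound.

**Corollary 5.3.** *Suppose each index always returns a point of its own set and, for each fixed $q$, returns a $c$-ANN with probability at least $p$. Then Algorithm 1 answers each fixed window query correctly with probability at least $p$.*

## 6. Conclusion

The guarantee for window search trees rests on two facts. The deepest call containing the true nearest neighbor supplies a good answer, and only the leftmost and rightmost calls at each depth can recurse. Both follow directly from the tests in the algorithm.

## References

Bannister, M. J., Devanny, W. E., Goodrich, M. T., Simons, J. A., and Trott, L. Windows into geometric events: Data structures for time-windowed querying of temporal point sets. arXiv:1409.5452, 2014.

Bentley, J. L. Decomposable searching problems. *Information Processing Letters*, 8(5):244–251, 1979.

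CP-Algorithms. Segment tree. https://cp-algorithms.com/data_structures/segment_tree.html.

de Berg, M., Cheong, O., van Kreveld, M., and Overmars, M. *Computational Geometry: Algorithms and Applications*. Springer, 3rd edition, 2008.

Engels, J., Landrum, B., Yu, S., Dhulipala, L., and Shun, J. Approximate nearest neighbor search with window filters. In *International Conference on Machine Learning*, 2024. arXiv:2402.00943.

Wang, H., Zhang, Y., Xie, J., Liu, Y., Li, H., Yu, J. X., and Cui, J. Efficient privacy-preserving range filtered approximate nearest neighbor search. arXiv:2608.16488, 2026.

Willard, D. E. and Lueker, G. S. Adding range restriction capability to dynamic data structures. *Journal of the ACM*, 32(3):597–617, 1985.

## A. Proofs

### Proof of Theorem 5.1

Say that a call *stops* if it returns on Line 1 or 2, and *branches* otherwise.

**Correctness.** A minimum of minima is a minimum, so the output is the closest to $q$ of the points returned by stopping calls. By the tests on Lines 1 and 2, these points all lie in $D_{(a,b)}$. In particular, the output is $\emptyset$ if that set is empty. Otherwise, take the deepest call whose node contains $q^*$. This call stops, since a child containing $q^*$ would pass the test on Line 3 and give a deeper such call. It therefore returns $q^*$ itself or a $c$-ANN from a set containing $q^*$. That point, and hence the output, is within distance $c\cdot\mathrm{dist}_V(q,q^*)$ of $q$.

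**Running time.** Suppose that nodes $L,S,R$ are called at the same depth and lie in this order from left to right. Then $L$ and $R$ passed the test on Line 3, so

$$a<\mathrm{hi}(L)\le\mathrm{lo}(S)\le\mathrm{hi}(S)\le\mathrm{lo}(R)<b,$$

and the call on $S$ stops. Thus at most two calls branch at each depth, and so each depth has at most $2\beta$ calls. A branching call has depth less than $\log_\beta N$ and costs $O(\beta d)$, excluding its recursive calls. A stopping call at depth $j$ costs $O(A_q(D,N\beta^{-j}))$. Summing over $j=0,\dots,\log_\beta N$ gives the bound. ∎

### Proof of Corollary 5.2

Every node has at most $\beta$ children. Since $\lceil\lceil t\rceil/\beta\rceil=\lceil t/\beta\rceil$, a node at depth $j$ has at most $\lceil N\beta^{-j}\rceil$ points, so the height is at most $h$. The preceding proof applies with these sizes in the final sum. ∎

### Proof of Corollary 5.3

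Every point returned still lies in $D_{(a,b)}$, which settles the case where that set is empty. The calls made depend only on the labels and the window, so the deepest call containing $q^*$ is not random. By the correctness argument above, the output is correct whenever that call returns a $c$-ANN from its node. This happens with probability at least $p$. ∎
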